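\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\dleq}{\mathrel{\dot{\leq}}}
\newcommand{\Ex}{E_{\mathrm{x}}}
\newcommand{\Eex}{E_{\mathrm{ex}}}
\newcommand{\Esc}{E^{\mathrm{sc}}}
\newcommand{\Emc}{E^{\mathrm{mc}}}

\begin{document}
\title{Joint Source-Channel Coding with an Unknown Source:\\ A Worst-Case Cube-Root Law for the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what fraction of the optimal joint source-channel error exponent can be guaranteed when the discrete memoryless channel is known but the discrete memoryless source is not. We consider channels with $q$ inputs whose Bhattacharyya distances are at most $\Delta<\infty$. For every fixed $q\geq5$, the worst-case fraction is of order $(\log\Delta/\Delta)^{1/3}$ as $\Delta\to\infty$. The converse covers all codes and also holds relative to the optimized single-class and two-class expurgated exponents, so no constant fraction of either can be guaranteed. With at most four inputs, a constant fraction of both is attainable. If the decoder knows the source, a source-independent encoder attains a fraction of the optimal exponent that depends only on $q$.
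\end{abstract}

\section{Introduction}
A discrete memoryless source (DMS) is to be sent over a known discrete memoryless channel (DMC) with a code that does not depend on the source distribution. We call such a code \emph{universal}. Csisz\'ar \cite{csiszar80} proved that a universal code attains his random-coding exponent for all sources at once. This exponent is optimal when the dominant rate exceeds the critical rate of the channel \cite{csiszar80,zhong}, and in that regime ignorance of the source costs nothing.

At lower rates, expurgation gives larger exponents. Csisz\'ar \cite{csiszar82} found two such exponents, which were revisited by Scarlett et al.\ \cite{scarlett} and by Moeini and Guill\'en i F\`abregas \cite{classbased}. In \cite{twoclass}, the latter authors derived a two-class exponent for i.i.d.\ ensembles and showed that, once optimized, it is at least the best single-class exponent. Their scheme uses the source distribution in three places: the partition, the decoding metric, and the choice of the two codeword distributions.

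We show that the first two uses can be removed at no cost, and that no coding scheme can remove the third. There are five-input channels on which every universal code loses all but an arbitrarily small fraction of the exponents of \cite{twoclass}, for one of two binary sources.

We also find the exact order of the worst loss. Let $\Delta<\infty$ bound the Bhattacharyya distances of the channel. Csisz\'ar's code guarantees a fraction of order $1/\Delta$ of the optimal exponent, and we know of no published converse. For every fixed input size $q\geq5$, we prove that the best guarantee is of order $(\log\Delta/\Delta)^{1/3}$. The comparison is with the true optimal exponent, although no general formula for it is known.

The closest earlier results concern message-wise unequal error protection. Several groups of messages can share a codebook while each keeps its random-coding exponent \cite{csiszar80}. On positive channels, one group can keep its full reliability alongside a second group of rate approaching capacity, as shown by Borade et al.\ \cite{bnz}. Our converse shows that two groups cannot always keep even a constant fraction of their expurgated exponents. Measuring universality by a fraction of the optimal exponent goes back to Feder and Merhav \cite{federmerhav}. Losses caused by an unknown \emph{channel} have been found for erasure decoding \cite{huleihel} and for classical-quantum channels \cite{watanabe}.

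Sections~\ref{sec-ach} and~\ref{sec-comp} state the results, and Section~\ref{sec-proofs} proves them.

\section{Preliminaries}
The source $P_V$ has full support on a finite alphabet $\mcl V$ with $|\mcl V|\geq2$. The channel $W$ has finite alphabets $\mcl X$ and $\mcl Y$, with $q\triangleq|\mcl X|$. For a transmission rate $t>0$ and $k=\lfloor tn\rfloor$, a code consists of maps $\mcl V^k\to\mcl X^n$ and $\mcl Y^n\to\mcl V^k$. The exponent of a code sequence with error probability $p_e$ is $\liminf_n-\frac1n\log p_e$. Its supremum over all code sequences is $E_J(P_V)$. A universal code sequence may depend on $W$, $\mcl V$ and $t$, but not on $P_V$. Logarithms are natural, and $f_n\dleq g_n$ means $f_n\leq g_ne^{o(n)}$.

The Bhattacharyya distance $d_B(x,\bar x)\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$ is extended to words by summation. Let
\begin{align}
r(x)\triangleq\max_{\bar x}d_B(x,\bar x),\qquad \Delta(W)\triangleq\max_x r(x).
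\end{align}
\emph{We assume throughout that $0<\Delta(W)<\infty$}, that is, the capacity is positive and the zero-error capacity is zero. We fix letters $a,b$ with $d_B(a,b)=\Delta(W)$.

Let $\kappa(W)$ be the supremum of all $\kappa$ such that, for every $\mcl V$ and $t$, some universal code sequence has exponent at least $\kappa E_J(P_V)$ for every $P_V$. Define
\begin{align}
\kappa_q(\Delta)\triangleq\inf\big\{\kappa(W):|\mcl X|=q,\ \Delta(W)\leq\Delta\big\},\qquad
\gamma(\Delta)\triangleq\Big(\frac{\log\Delta}{\Delta}\Big)^{1/3}.
\end{align}

We next recall the exponents of \cite{twoclass}. For a finite set $\mcl Q$ of input distributions, let
\begin{align}
\Ex'(Q,\mcl Q,\rho)\triangleq\min_{\tilde Q\in\mcl Q}-\rho\log\sum_{x,\bar x}Q(x)\tilde Q(\bar x)e^{-d_B(x,\bar x)/\rho},
\end{align}
and let $\overline{E}_{\mathrm x}'(\mcl Q,\cdot)$ be the concave hull on $[1,\infty)$ of $\max_{Q\in\mcl Q}\Ex'(Q,\mcl Q,\cdot)$. Put $\Ex(Q,\rho)\triangleq\Ex'(Q,\{Q\},\rho)$, $\Ex(\rho)\triangleq\max_Q\Ex(Q,\rho)$, and $E_s(\rho,P_V)\triangleq(1+\rho)\log\sum_vP_V(v)^{1/(1+\rho)}$. Then
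\begin{align}
\Esc(P_V)&\triangleq\sup_{\rho\geq1}\big\{\Ex(\rho)-tE_s(\rho,P_V)\big\},\\
\Emc(\mcl Q,P_V)&\triangleq\sup_{\rho\geq1}\big\{\overline{E}_{\mathrm x}'(\mcl Q,\rho)-tE_s(\rho,P_V)\big\}.
\end{align}
Writing $\Emc(P_V)$ for the optimum over pairs $\mcl Q$, the results of \cite{twoclass} give $\Esc\leq\Emc\leq E_J$.

A sequence of channel codes with $M_n$ messages has \emph{rate at least $R$} if $\liminf\frac1n\log M_n\geq R$, and \emph{rate above $R$} if this inequality is strict. It has \emph{exponent $T$} if its maximal error probability is $\dleq e^{-nT}$. We normalize by $n$ even when the codewords are shorter than $n$. For $R>0$, the reliability function $E_W(R)$ is the supremum of the exponents at rate at least $R$. It is at least Gallager's exponents \cite[Ch.~5]{gallager}
\begin{align}
E_r(R)=\max_{0\leq\rho\leq1}\{E_0(\rho)-\rho R\},\qquad \Eex(R)=\sup_{\rho\geq1}\,[\Ex(\rho)-\rho R]^+,
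\end{align}
where $E_0$ is optimized over the input distribution. More precisely, keeping a constant fraction of a codebook drawn i.i.d.\ from $Q$ gives the exponent $\Ex(Q,\rho)-\rho R$ for any $\rho\geq1$. For $Q_{ab}$ uniform on $\{a,b\}$ and $\Delta=\Delta(W)\geq1$, we will often use
\begin{align}\label{eq-binary}
\Ex(Q_{ab},\Delta)=\Delta\log\frac{2}{1+e^{-1}}>\frac38\Delta .
\end{align}

Let $R_{\max}\triangleq t\log|\mcl V|$ and $e(R)\triangleq\min\{tD(P\|P_V):tH(P)\geq R\}$. This function is continuous on $[0,R_{\max}]$ and satisfies $e(R)\geq\rho R-tE_s(\rho,P_V)$ for $\rho\geq0$; see \cite{zhong}. All infima over $R$ below range over $(0,R_{\max}]$. Csisz\'ar \cite{csiszar80} proved that
\begin{align}\label{eq-U}
E_J(P_V)\leq U(P_V)\triangleq\inf_R\{e(R)+E_W(R)\},
\end{align}
and that a universal code sequence achieves $\inf_R\{e(R)+E_r(R)\}$.

Above the critical rate $R_{\mathrm{cr}}$ we have $E_W=E_r$. Below it, $E_r(R)=\Ex(1)-R$, while the zero-rate and straight-line bounds \cite{sgb} place $E_W$ under the segment joining $(0,\Delta(W))$ to $(R_{\mathrm{cr}},E_r(R_{\mathrm{cr}}))$. Hence $E_W\leq\Delta(W)$ and $E_r\geq E_W\cdot\Ex(1)/\Delta(W)$. Bounding $\Ex(1)$ below by $\Ex(Q_{ab},1)$ shows that Csisz\'ar's code achieves
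\begin{align}\label{eq-baseline}
\frac{1}{\Delta(W)}\log\Big(\frac{2}{1+e^{-\Delta(W)}}\Big)\,U(P_V).
\end{align}
The factor in front of $U$ is bounded away from zero when $\Delta(W)$ is bounded, and is of order $1/\Delta(W)$ when $\Delta(W)$ is large.

\section{Achievable Universal Error Exponents}\label{sec-ach}
We begin with fixed codeword distributions, for which the exponent of \cite[Theorem~1]{twoclass} needs no knowledge of the source.

\begin{proposition}\label{prop-fixed}
For every $\mcl V$, $t$ and finite set $\mcl Q$, there is a universal code sequence with exponent at least $\Emc(\mcl Q,P_V)$ for every $P_V$.
\end{proposition}

The best set $\mcl Q$ varies with the source. The next theorem competes with the best code for each source, whatever its structure.

\begin{theorem}\label{thm-ach}
For every $q\geq2$ there is $c_q>0$ such that $\kappa_q(\Delta)\geq c_q\gamma(\Delta)$ for all $\Delta\geq3$.
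\end{theorem}

The construction groups the source sequences by empirical entropy and starts from a good channel code for each group. It frees some positions of that code and fills them with a random word, called a flag, that identifies the group. Headers are a standard way to mark message classes \cite{shkel}, and testing first for the better protected class is the approach of \cite{bnz}. The difficulty here is that the flags have very different lengths, so a long flag must be distinguished from the data of other groups.

For small input alphabets the same construction loses only a constant factor.

\begin{theorem}\label{thm-small}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $q\leq3$, then $\kappa(W)\geq c$.
\item[(b)] If $q=4$, then for every $\mcl V$ and $t$ some universal code sequence has, for every $P_V$, exponent at least
\begin{align}\label{eq-four}
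c\,\inf_R\big\{e(R)+\max\{E_r(R),\Eex(R)\}\big\}\ \geq\ c\,\Emc(P_V).
\end{align}
\end{enumerate}
\end{theorem}

\section{Comparison with Source-Dependent Coding}\label{sec-comp}
With five inputs, a universal code can fall far behind even single-class coding.

\begin{theorem}\label{thm-conv}
For every sufficiently large $\Delta$, there exist a positive channel $W$ with five inputs, six outputs and $\Delta(W)=\Delta$, a rate $t$, and binary sources $P_1,P_2$ with $\Esc(P_1),\Esc(P_2)>0$, such that the following holds. If the same sequence of decoders is used for both sources, then for some $i\in\{1,2\}$ the exponent under $P_i$ is at most
\begin{align}
32\,\gamma(\Delta)\,\Esc(P_i).
\end{align}
This is true even if the encoders depend on the source.
\end{theorem}

Duplicating input letters changes none of these quantities, and $\Esc\leq E_J$. Theorems~\ref{thm-ach} and~\ref{thm-conv} therefore determine the order of the worst-case loss.

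\begin{corollary}
For every $q\geq5$ and all sufficiently large $\Delta$,
\begin{align}
c_q\Big(\frac{\log\Delta}{\Delta}\Big)^{1/3}\leq\kappa_q(\Delta)\leq32\Big(\frac{\log\Delta}{\Delta}\Big)^{1/3}.
\end{align}
\end{corollary}

By Theorem~\ref{thm-small}, five is the smallest input size at which no constant fraction of $\Esc$ or $\Emc$ can be guaranteed. Relative to $E_J$ the smallest such size is four or five, and we do not determine which.

The unbounded loss comes from the ignorance of the decoder.

\begin{theorem}\label{thm-dec}
For every $q\geq2$ there is $c_q'>0$ such that, for every $q$-input channel, $\mcl V$ and $t$, one sequence of encoders has exponent at least $c_q'E_J(P_V)$ for every $P_V$ when used with the maximum a posteriori decoder for $P_V$.
\end{theorem}

\subsection{The Example}\label{sec-example}
Let $\gamma=\gamma(\Delta)$ and $L=\gamma\Delta$. The output of the channel in Theorem~\ref{thm-conv} is a cell of a $2\times3$ array. Two inputs name a row and leave the column random, and three inputs name a column and leave the row random. With the cells listed row by row,
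\begin{align}
W=\begin{pmatrix}
\frac{1-\alpha}3&\frac{1-\alpha}3&\frac{1-\alpha}3&\frac\alpha3&\frac\alpha3&\frac\alpha3\\[2pt]
\frac\alpha3&\frac\alpha3&\frac\alpha3&\frac{1-\alpha}3&\frac{1-\alpha}3&\frac{1-\alpha}3\\[2pt]
\frac{1-2\beta}2&\frac\beta2&\frac\beta2&\frac{1-2\beta}2&\frac\beta2&\frac\beta2\\[2pt]
\frac\beta2&\frac{1-2\beta}2&\frac\beta2&\frac\beta2&\frac{1-2\beta}2&\frac\beta2\\[2pt]
\frac\beta2&\frac\beta2&\frac{1-2\beta}2&\frac\beta2&\frac\beta2&\frac{1-2\beta}2
\end{pmatrix},
\end{align}
where $\alpha<\frac12$ and $\beta<\frac13$ solve
\begin{align}\label{eq-ab}
2\sqrt{\alpha(1-\alpha)}=e^{-\Delta},\qquad 2\sqrt{\beta(1-2\beta)}+\beta=e^{-L}.
\end{align}
The two row letters are at distance $\Delta$, and distinct column letters are at distance $L$. A row letter and a column letter are at distance at most $\frac12\log6$. Thus $\Delta(W)=\Delta$ for large $\Delta$. The rate and the sources on $\{0,1\}$ are
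\begin{align}
t=\frac{\log3-\gamma}{\log2},\qquad P_1(1)=e^{-3(1+\Delta)},\qquad P_2(1)=\frac12 .
\end{align}

The source $P_1$ obtains a large exponent from the row letters. The source $P_2$ has so much entropy that its codewords must consist almost entirely of column letters. Every input word is close to such a codeword, so a decoder that serves $P_2$ well cannot protect the likeliest message of $P_1$.

\section{Proofs}\label{sec-proofs}
In this section $\Delta=\Delta(W)$, and ``large $\Delta$'' means larger than a threshold that depends only on $q$. We use the constants
\begin{align}
\theta\triangleq\frac1{20q},\qquad K\triangleq100q^2,\qquad c_1\triangleq\frac{\theta}{32\log(1/\theta)} .
\end{align}

Call a function $T:(0,\infty)\to[0,\infty)$ \emph{attainable} if the following holds for all rates $R_1,\dots,R_m>0$ and all $\delta>0$. There is a sequence of length-$n$ codes whose messages form $m$ groups, where group $j$ has rate above $R_j$ and maximal error probability $\dleq e^{-n(T(R_j)-\delta)}$. Groups with $T(R_j)=0$ can be given arbitrary codewords and never decoded, so we ignore them.

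\begin{lemma}\label{lem-red}
If $T$ is attainable, then for every $\mcl V$ and $t$ a universal code sequence achieves $\inf_R\{e(R)+T(R)\}$ for every $P_V$.
\end{lemma}
\begin{proof}
Take $R_j=jR_{\max}/m$. Assign each source sequence, of type $P$ say, to the smallest $j\geq1$ with $tH(P)\leq R_j$. At most $(k+1)^{|\mcl V|}e^{nR_j}$ sequences are assigned to $j$. For $n$ beyond a threshold independent of $P_V$, they fit into group $j$ of a code in which that group has error probability at most $e^{-n(T(R_j)-1/m)}$. A type $P$ has probability at most $e^{-kD(P\|P_V)}$, so
\begin{align}
p_e\dleq\max_j\exp\Big(-n\big[e(R_j-R_{\max}/m)+T(R_j)-1/m\big]\Big),
\end{align}
uniformly in $m$. Let $m$ grow slowly with $n$, independently of $P_V$, and use the uniform continuity of $e$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-fixed}}
We expurgate group by group as in \cite{scarlett,twoclass}, and change the weights in the decoding metric. Let $T(R)=\sup_{\rho\geq1}\max_{Q\in\mcl Q}[\Ex'(Q,\mcl Q,\rho)-\rho R]^+$. Given the rates $R_j$ and $\delta$, choose $Q_j\in\mcl Q$, $\rho_j\geq1$ and $R_j'>R_j$ with
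\begin{align}
T_j\triangleq\Ex'(Q_j,\mcl Q,\rho_j)-\rho_jR_j'\geq T(R_j)-\delta .
\end{align}
Draw $\lfloor e^{nR_j'}\rfloor$ words for group $j$, i.i.d.\ from $Q_j$. For a message with word $\bs x$, let $S_j$ be the sum of $e^{-d_B(\bs x,\bar{\bs x})}$ over the words $\bar{\bs x}$ of all other messages in group $j$. Subadditivity of $z\mapsto z^{1/\rho_j}$ gives $\mathbb E[S_j^{1/\rho_j}]\leq e^{-nT_j/\rho_j}$. By Markov's inequality, with probability $1-o(1)$ we have $S_j\leq n^{\rho_j}e^{-nT_j}$ for all $j$. In some realization at least half of each group has this property, and we keep only those messages.

Decode by maximizing $e^{2nT_j}W^n(\bs y|\bs x)$, where $j$ is the group of $\bs x$. By the Bhattacharyya bound, a message in group $i$ has error probability at most $\sum_je^{n(T_j-T_i)}S_j\dleq e^{-nT_i}$. Thus $T$ is attainable.

For each $R$, the affine function $\rho\mapsto T(R)+\rho R$ dominates $\max_{Q\in\mcl Q}\Ex'(Q,\mcl Q,\rho)$, and hence its concave hull. Therefore
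\begin{align}\label{eq-hull}
\Emc(\mcl Q,P_V)\leq T(R)+\sup_{\rho\geq1}\{\rho R-tE_s(\rho,P_V)\}\leq T(R)+e(R),
\end{align}
and Lemma~\ref{lem-red} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-ach}}
For $T>0$ and $0<\varepsilon\leq\frac12$, an \emph{$(R,T,\varepsilon)$ base code} is a sequence of channel codes of length $n-\lceil\varepsilon n\rceil$, with rate above $R$ and exponent $T$. A letter is \emph{frequent} if it occurs at least $\theta n$ times in every codeword, for all large $n$. The base code is \emph{$\tau$-admissible} if
\begin{align}\label{eq-adm}
T\leq\varepsilon\tau/2
\end{align}
and at least one of the following conditions holds:
\begin{enumerate}
\item[(i)] some frequent letter $x_0$ has $r(x_0)\geq K\tau$;
\item[(ii)] $\varepsilon\geq K\tau/\Delta$;
\item[(iii)] $T\leq\varepsilon\Delta/(16qK\tau)$.
\end{enumerate}
Lemma~\ref{lem-flag} merges admissible base codes, and Lemma~\ref{lem-free} produces base codes from arbitrary codes. Both hold along any infinite set of blocklengths. When a choice among finitely many letters depends on $n$, we split the blocklengths into finitely many sets and treat each set separately.

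\begin{lemma}\label{lem-flag}
Let $2\log q\leq\tau\leq\Delta/(2K)$. Given $\tau$-admissible $(R_j,T_j,\varepsilon_j)$ base codes, $j=1,\dots,m$, there is a sequence of length-$n$ codes with $m$ groups, in which group $j$ has rate above $R_j$ and maximal error probability $\dleq e^{-nT_j}$.
\end{lemma}
\begin{proof}
Order the groups so that $T_1\geq\dots\geq T_m$, and let $\ell_j=\lceil\varepsilon_jn\rceil$. Draw a flag $\bs f_j$ uniformly from $\mcl X^{\ell_j}$, and permute the coordinates of base code $j$ uniformly at random. All these choices are independent. A word of group $j$ consists of $\bs f_j$ followed by a word of the permuted base code.

Let $W^*(y)=\max_xW(y|x)$, which we may assume positive, and let $g(x,y)=\log\frac{W^*(y)}{W(y|x)}\in[0,\infty]$. Test $i$ accepts if
\begin{align}
\sum_{l=1}^{\ell_i}g(f_{i,l},y_l)\leq\ell_i\tau .
\end{align}
The receiver finds the first test that accepts and applies the corresponding base decoder.

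Fix a message of group $j$, with word $\bs x$. Its base decoder errs with probability $\dleq e^{-nT_j}$. Since $\sum_yW^*(y)\leq q$, test $j$ rejects with probability at most $q^{\ell_j}e^{-\ell_j\tau}\leq e^{-\ell_j\tau/2}\leq e^{-nT_j}$. It remains to bound the probability $\pi_i$ that a test $i<j$ accepts. We use two estimates, in which $\bs x$ and $\bs y$ are restricted to their first $\ell_i$ letters.

First, acceptance implies $W^{\ell_i}(\bs y|\bs x)\leq e^{\ell_i\tau}W^{\ell_i}(\bs y|\bs f_i)$, and so $\pi_i\leq\exp(\ell_i\tau/2-d_B(\bs f_i,\bs x))$. By \eqref{eq-adm} and $T_i\geq T_j$, this gives $\pi_i\dleq e^{-nT_j}$ whenever
\begin{align}\label{eq-far}
d_B(\bs f_i,\bs x)\geq2n\varepsilon_i\tau .
\end{align}

Second, if $g(a,y)$ and $g(b,y)$ are both below $\Delta/2$, then $W^*(y)\leq e^{\Delta/2}\sqrt{W(y|a)W(y|b)}$. Under any input, such outputs have total probability at most $e^{-\Delta/2}\leq\frac12$. The flag $\bs f_i$ is independent of $(\bs x,\bs y)$. Given $\bs x$, the events $g(f_{i,l},y_l)\geq\Delta/2$ are therefore independent, and each has probability at least $1/(2q)$. Acceptance allows at most $2\ell_i\tau/\Delta\leq\ell_i/(4q)$ of them to occur. The Chernoff bound yields
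\begin{align}\label{eq-random}
\mathbb E[\pi_i]\leq e^{-\ell_i/(16q)} .
\end{align}

There are now three cases.

\emph{Case 1: $\varepsilon_j\geq\varepsilon_iK\tau/\Delta$.} The two flags overlap in at least $n\varepsilon_iK\tau/\Delta$ positions. Each contributes $\Delta$ to the distance with probability at least $2/q^2$. As $2K/q^2>2$, \eqref{eq-far} holds with probability $1-o(1)$.

\emph{Case 2: $\varepsilon_j<\varepsilon_iK\tau/\Delta$, and base code $j$ satisfies (i).} Here $\varepsilon_j<\varepsilon_i/2$. With probability $1-o(1)$, the permutation places at least $(\theta\varepsilon_i/2-o(1))n$ copies of $x_0$ among the first $\ell_i$ positions. Each contributes at least $K\tau$ with probability at least $1/q$. As $\theta K/(2q)=5/2$, again \eqref{eq-far} holds with probability $1-o(1)$.

\emph{Case 3: neither of the above.} Then $\varepsilon_j<\varepsilon_iK\tau/\Delta$, so base code $j$ violates (ii) as well as (i). It must satisfy (iii), which gives $T_j<\varepsilon_i/(16q)$. By \eqref{eq-random} and Markov's inequality, $\pi_i\leq ne^{-nT_j}$ with probability $1-o(1)$.

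These estimates are uniform over the messages. In some realization, at least half of the messages of every group therefore satisfy all of them. Discard the others.
\end{proof}

The next lemma raises the rate of a code by superposition \cite{cover}, and then trades the extra rate for free positions.

\begin{lemma}\label{lem-free}
Let $\Delta$ be large. Consider length-$n$ codes of rate at least $R>0$ and exponent $E\in(0,\Delta]$, in which a letter $x_0$ occurs at least $2\theta n$ times in every word. Put
\begin{align}
r=r(x_0),\qquad s=r+\log\Delta,\qquad u=\min\{1,E/s\}.
\end{align}
\begin{enumerate}
\item[(a)] There is an $(R,c_1E,\varepsilon)$ base code in which $x_0$ is frequent, with $\varepsilon=c_1u\geq c_1E/(2\Delta)$.
\item[(b)] If $r\geq\log\Delta$ and $u\leq\Delta^{-1/4}$, there is such a code with $\varepsilon=c_1u\log\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $u\geq E/(2\Delta)$, since $s\leq2\Delta$ and $E\leq\Delta$. Let $w=\theta u/2$ and $\nu=\lfloor wn\rfloor$. Let $J=1$ in case (a) and $J=\lfloor\Delta^{1/4}\rfloor$ in case (b). In both cases $wJ\leq\theta/2$.

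\emph{Step 1: an auxiliary code.} We build a code of length $\nu J$ whose words each have at most $\nu$ letters different from $x_0$.

In case (a), \eqref{eq-binary} gives a code over $\{a,b\}$ with at least $e^{\nu/4}$ words and error probability $\dleq e^{-\nu\Delta/8}$. Here $w\Delta/8\geq\theta E/32$.

In case (b), choose $x_1$ with $d_B(x_0,x_1)=r$. Consider the $J$ blocks of length $J$ that contain one $x_1$ and otherwise $x_0$. They are the inputs of a channel in which all distances between distinct inputs equal $2r$. For the uniform distribution and $\rho=2r/\log J\geq1$, its expurgated function is at least $\rho\log(J/2)\geq\frac34\rho\log J$. Using this channel $\nu$ times gives at least $J^{\nu/2}\geq\Delta^{\nu/10}$ words and error probability $\dleq e^{-\nu r/2}$. Here $wr/2\geq ws/4=\theta E/8$.

In both cases the auxiliary code has exponent $c_1E$. It also has rate above $\varepsilon\log(1/\theta)$, since this quantity equals $w/16$ in case (a) and $(w/16)\log\Delta$ in case (b).

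\emph{Step 2: superposition.} Let $N=\lceil wJn/\theta\rceil\leq n$. After a random permutation of the coordinates, each original word has on average at least $2\nu J$ copies of $x_0$ in $[N]=\{1,\dots,N\}$. It has at least $\nu J$ with probability $1-o(1)$. Fix a permutation for which at least half of the words have this property, and keep those words. To send a pair consisting of an original word $\bs c$ and an auxiliary word, overwrite the first $\nu J$ copies of $x_0$ in $\bs c$ with the auxiliary word.

\emph{Step 3: recovering $\bs c$.} For $z\in\mcl X$, let $V_z$ be the distribution proportional to $\min\{W(\cdot|x_0),W(\cdot|z)\}$. By the Cauchy--Schwarz inequality, the sum of these minima is at least $\frac12e^{-2d_B(x_0,z)}$. Hence
\begin{align}\label{eq-dom}
V_z(y)\leq2e^{2r}\min\{W(y|x_0),W(y|z)\}.
\end{align}

A \emph{trial} is a pair $(S,\bs z)$ with $S\subseteq[N]$, $|S|\leq2\nu$ and $\bs z\in\mcl X^S$. To run it, the receiver replaces $y_l$ by an independent sample from $V_{z_l}$ for each $l\in S$, and applies the original decoder. It runs every trial, each on a fresh copy of $\bs y$. For large $n$, the number of trials is at most $(eqN/(2\nu))^{2\nu}\leq(2qJ/\theta)^{2\nu}$.

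A \emph{candidate} is a pair $(\bs c,A)$, where $\bs c$ is an original word, $A\subseteq[N]$, $|A|\leq\nu$, and $c_l=x_0$ on $A$. A trial is \emph{relevant} to this candidate if $A\subseteq S$ and $c_l\in\{x_0,z_l\}$ for all $l\in S$. The candidate \emph{survives} if every relevant trial returns $\bs c$.

Any two candidates $(\bs c,A)$ and $(\bs c',A')$ have a relevant trial in common. Indeed, at each position of $S=A\cup A'$ one of $c_l,c_l'$ equals $x_0$, and we take $z_l$ to be the other. All surviving candidates therefore have the same word, which the receiver outputs.

Now let $\bs c$ be the true word and $A$ the set of positions actually changed. By \eqref{eq-dom}, in any trial relevant to $(\bs c,A)$, the law of the modified output is at most $(2e^{2r})^{2\nu}W^n(\cdot|\bs c)$. The probability that this candidate fails to survive is thus
\begin{align}
\dleq\big(4qJe^{2r}/\theta\big)^{2\nu}e^{-nE}\leq e^{4\nu s-nE}\leq e^{-nE/2},
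\end{align}
where we used $4qJ/\theta\leq\Delta^2$ and $4ws\leq2\theta E$. Knowing $\bs c$, the receiver locates the auxiliary word and decodes it. The combined code has exponent $c_1E$ and rate above $R+\varepsilon\log(1/\theta)$.

\emph{Step 4: shortening.} Each new word has at least $\frac32\theta n$ copies of $x_0$, and $\varepsilon\leq c_1<\theta/2$. A random set of $\lceil\varepsilon n\rceil$ positions therefore carries only $x_0$ with probability at least $\theta^{\lceil\varepsilon n\rceil}$. Fix a set that does so for at least this fraction of the words. Keep those words and delete those positions, whose outputs the receiver can simulate. The rate is still above $R$, and $x_0$ is frequent.

Finally, fix the receiver's randomness so that the average error probability does not increase, and discard the worse half of the words.
\end{proof}

We can now prove the theorem. By \eqref{eq-baseline}, and because $\gamma(\cdot)$ is decreasing on $[3,\infty)$, it suffices to treat large $\Delta=\Delta(W)$. Put $\gamma=\gamma(\Delta)$ and $\tau=\gamma\Delta$. Then $\tau$ lies in the range of Lemma~\ref{lem-flag}, and $\gamma^2\tau=\log\Delta$.

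Let $E_W(R)>0$, and take codes of rate at least $R$ and exponent $E=E_W(R)/2$. Keeping a fraction $1/q$ of the words, we may assume that one letter $x_0$ occurs at least $n/q\geq2\theta n$ times in each. Apply Lemma~\ref{lem-free}, using part (b) when its conditions hold and part (a) otherwise. We claim that the resulting base code is $\tau$-admissible with the reduced exponent
\begin{align}
T=\frac{c_1\gamma E}{32qK^2}.
\end{align}
Since $\varepsilon\geq c_1E/(2\Delta)$, we have $\varepsilon\tau/2\geq c_1\gamma E/4\geq T$, which is \eqref{eq-adm}. If $r\geq K\tau$, then (i) holds. If $u>\Delta^{-1/4}$, then $\varepsilon\geq c_1\Delta^{-1/4}\geq K\gamma$ for large $\Delta$, so (ii) holds. Otherwise $r<K\tau$ and $u=E/s\leq\Delta^{-1/4}$, and
\begin{align}
\varepsilon\geq\frac{c_1E}{2\log\Delta}\quad\text{if }r<\log\Delta,\qquad\qquad
\varepsilon\geq\frac{c_1E\log\Delta}{2K\tau}\quad\text{if }r\geq\log\Delta .
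\end{align}
In both cases $\varepsilon\geq c_1\gamma^2E/(2K)$. Thus $T\leq\varepsilon/(16qK\gamma)$, which is (iii).

By Lemma~\ref{lem-flag}, the function $c_2\gamma E_W$ is attainable, where $c_2=c_1/(64qK^2)$. Lemma~\ref{lem-red} and \eqref{eq-U} give a universal exponent of at least $c_2\gamma U(P_V)\geq c_2\gamma E_J(P_V)$. \qed

\subsection{Proof of Theorem \ref{thm-small}}
By \eqref{eq-baseline} we may assume that $\Delta$ is large. Take $\tau=\Delta/(2K)$. Condition (i) then holds whenever $a$ or $b$ is frequent, and (iii) reads $T\leq\varepsilon/(8q)$. By Lemmas~\ref{lem-red} and~\ref{lem-flag}, it suffices to find for each $R$ an admissible base code whose exponent is a constant fraction of the channel exponent in question, whenever the latter is positive.

We use the following observation. Suppose that codes of rate at least $R$ and exponent $E\in(0,\Delta]$ have at least $4\theta n$ letters from $\{a,b\}$ in every word. Then
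\begin{align}\label{eq-obs}
\text{there is a $\tau$-admissible $(R,\,c_1E/(8K),\,\varepsilon)$ base code.}
\end{align}
To see this, keep at least half of the words so that the same letter $x_0\in\{a,b\}$ occurs at least $2\theta n$ times in each. Lemma~\ref{lem-free}(a) then gives (i), together with $\varepsilon\tau/2\geq c_1E/(8K)$.

\emph{Part (a).} For $q=2$, \eqref{eq-obs} applies to any code. Let $q=3$, so that $4\theta=1/15$. If $R<1/3$, then \eqref{eq-binary} gives codes over $\{a,b\}$ with exponent $\Delta/24\geq E_W(R)/24$. If $R\geq1/3$, take codes with exponent $E_W(R)/2$. Their words are distinct for large $n$. At most $e^{0.3n}$ words have fewer than $n/15$ letters in $\{a,b\}$, because $h(1/15)+(\log2)/15<0.3$, where $h$ is the binary entropy. These words can be discarded. In both cases \eqref{eq-obs} applies.

\emph{Part (b).} We need a property of four-letter alphabets.

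\begin{lemma}\label{lem-four}
If $q=4$ and $\rho>0$, there is a distribution $Q'$ with $Q'(a)+Q'(b)\geq\frac18$ and $\Ex(Q',\rho/2)\geq\frac12\Ex(\rho)$.
\end{lemma}
\begin{proof}
Let $M_{x\bar x}=e^{-d_B(x,\bar x)/\rho}$, and let $M'\leq M$ be the entrywise square of $M$. Let $Q$ minimize $Q^{\mathsf T}MQ$, with minimum $\mu$, and put $p=Q(a)+Q(b)$. We need $Q'^{\mathsf T}M'Q'\leq\mu$. If $p\geq\frac18$, take $Q'=Q$. If $p=0$, take $Q'=Q_{ab}$, which is at least as good as any distribution on two letters.

Otherwise assume, by symmetry, that $Q(b)>0$. Optimality gives $(MQ)_x=\mu$ on the support of $Q$. Only two letters lie outside $\{a,b\}$, so the diagonal terms give $\mu\geq(1-p)^2/2\geq\frac12-p$. Since $(MQ)_b=\mu$, one of these two letters, say $z$, satisfies
\begin{align}
Q(z)M_{bz}\geq\frac{\mu-p}2\geq\frac14-p>0 .
\end{align}
Form $Q'$ by moving the mass $\delta=Q(z)M_{bz}/2$ from $z$ to $b$. Then $Q'(a)+Q'(b)\geq\frac18$. The first-order change in the quadratic form vanishes, so $Q'^{\mathsf T}MQ'=\mu+2\delta^2(1-M_{bz})$. Replacing $M$ by $M'$ lowers the form by at least
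\begin{align}
2Q'(b)Q'(z)M_{bz}(1-M_{bz})\geq2\delta^2(1-M_{bz}),
\end{align}
because $Q'(b)\geq\delta$ and $Q'(z)\geq Q(z)/2$.
\end{proof}

Let $G=\max\{E_r(R),\Eex(R)\}>0$. Since $R>0$ and $\Ex\leq\Delta$, we can write $G=B-\rho R$, where either $B=E_0(\rho)$ with $\rho\leq1$, or $B=\Ex(\rho)$ with $1\leq\rho<\infty$.

If $\rho\leq2$, then $B\leq2\log4<3$. Put $\varepsilon=G/6$. At length $n-\lceil\varepsilon n\rceil$ and rate $R'$, Gallager's bounds give the exponent $(1-\varepsilon)B-\rho R'$. This exceeds $G/2$ for some $R'>R$. With $T=\varepsilon/32=G/192$, both \eqref{eq-adm} and (iii) hold.

If $\rho>2$, expurgate an i.i.d.\ codebook drawn from the distribution $Q'$ of Lemma~\ref{lem-four}, with parameter $\rho/2$. This gives the exponent $G/2$ at rate $R$. A word has fewer than $4\theta n=n/20$ letters in $\{a,b\}$ with probability $o(1)$, so such words can be removed in the same expurgation. Now apply \eqref{eq-obs}.

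Finally, the inequality in \eqref{eq-four} follows from \eqref{eq-hull}, since the function $T$ there is at most $\Eex$. \qed

\subsection{Proof of Theorem \ref{thm-conv}}
Take the example of Section~\ref{sec-example}. We first bound its single-class exponents. For $P_1$ we have $tE_s(\Delta,P_1)\leq t(1+\Delta)e^{-3}\leq0.08(1+\Delta)$, so \eqref{eq-binary} gives
\begin{align}\label{eq-P1}
\Esc(P_1)\geq\Delta/4 .
\end{align}
For $P_2$ we have $tE_s(\rho,P_2)=\rho(\log3-\gamma)$. Use the uniform distribution on the column letters and $\rho=L/\log(4/\gamma)$. For large $\Delta$ we have $\rho\geq1$ and $2\log(4/\gamma)\leq\log\Delta$. Hence
\begin{align}\label{eq-P2}
\Esc(P_2)\geq\rho\big[\gamma-\log(1+2e^{-L/\rho})\big]\geq\frac{\rho\gamma}2\geq\frac{\gamma^2\Delta}{\log\Delta}=\frac1\gamma .
\end{align}
If the exponent under $P_2$ is at most $\log4$, the theorem follows from \eqref{eq-P2}. Assume from now on that it exceeds $\log4$.

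For an input word $\bs x$, let $\mcl N(\bs x)$ be the set of output words whose every letter lies in the row or column named by the corresponding input. As $\alpha$ and $\beta$ are small, each such word has probability at least $4^{-n}$ under $\bs x$. If $\bs x$ has $m(\bs x)$ row letters, then
\begin{align}
|\mcl N(\bs x)|=2^n(3/2)^{m(\bs x)} .
\end{align}

Let $\bs x_{\bs v}$ be the codewords used for $P_2$. For all large $n$, at least half of the messages $\bs v$ have error probability below $4^{-n}$. For each of them, the whole set $\mcl N(\bs x_{\bs v})$ is decoded to $\bs v$. These sets are disjoint subsets of a space of size $6^n$. Hence one such message $\bs v\neq\bs0$ satisfies
\begin{align}
(3/2)^{m(\bs x_{\bs v})}\leq\frac{3^n}{2^{k-1}-1}\dleq e^{n\gamma}.
\end{align}
Since $\log(3/2)>2/5$, we get $m\triangleq m(\bs x_{\bs v})\leq\frac52\gamma n$ for large $n$.

Let $\bs x'$ be the word sent for the message $\bs0$ under $P_1$. Under any input letter, every column contains a cell of probability at least $\beta/2$, and every row contains a cell of probability at least $\alpha/3$. By \eqref{eq-ab}, $\alpha\geq e^{-2\Delta}/4$ and $\beta\geq e^{-2L}/9$. Some $\bs y\in\mcl N(\bs x_{\bs v})$ therefore satisfies
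\begin{align}
W^n(\bs y|\bs x')\geq(\beta/2)^{n-m}(\alpha/3)^m\geq18^{-n}e^{-2Ln-2\Delta m}\geq18^{-n}e^{-7\gamma\Delta n}.
\end{align}
This output is decoded to $\bs v\neq\bs0$, and $P_1^k(\bs0)\geq2^{-k}\geq3^{-n}$. For large $\Delta$, the exponent under $P_1$ is thus at most
\begin{align}
7\gamma\Delta+\log54\leq8\gamma\Delta\leq32\gamma\,\Esc(P_1),
\end{align}
where the last step is \eqref{eq-P1}. \qed

\subsection{Proof of Theorem \ref{thm-dec}}
By \eqref{eq-baseline} we may again assume that $\Delta$ is large. Group the source sequences as in Lemma~\ref{lem-red}. For each group with $E_j\triangleq E_W(R_j)/2>0$, choose $x_0$ as in the proof of Theorem~\ref{thm-ach}. Lemma~\ref{lem-free}(a) gives an $(R_j,c_1E_j,\varepsilon_j)$ base code with $\varepsilon_j\geq c_1E_j/(2\Delta)$. Prefix its words with a flag drawn uniformly from $\{a,b\}^{\lceil\varepsilon_jn\rceil}$. For large $n$ we can fix the flags so that any two are at distance at least $n\Delta\min\{\varepsilon_i,\varepsilon_j\}/3$ on their common positions. The other groups receive arbitrary words. With $m$ growing slowly, this defines encoders that do not depend on $P_V$.

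It suffices to exhibit one good decoder for each $P_V$ with $U=U(P_V)>0$. This decoder ignores all groups with $E_W(R_j)<U/2$. Such groups have $e(R_j)>U/2$ by \eqref{eq-U}, so their total probability is $\dleq e^{-nU/2}$. The remaining groups have $E_j\geq U/4$, and their flags are at pairwise distance at least $nc_1U/24$. The decoder selects the remaining group whose flag wins every pairwise likelihood comparison on common positions, and applies its base decoder. By the Bhattacharyya bound,
\begin{align}
p_e\dleq e^{-nU/2}+e^{-nc_1U/24}+e^{-nc_1U/4}.
\end{align}
The exponent is at least $c_1U/24\geq c_1E_J(P_V)/24$. \qed

\end{document}
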